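# The Price of Role Chains: Tight Bounds on Role Trees and a Near-Cubic Time Bound for $\mathcal{EL}{++}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The completeness proof of VEL, a formally verified $\mathcal{EL}{++}$ reasoner, rests on *role trees*, which record how role inclusions connect two concepts. We determine how large the smallest role tree can be. Consider normalized knowledge bases with $N$ basic concepts, $M$ role names and $P$ role inclusions, where $N$ and $M$ exceed a constant and $M\le P\le M^3$. The worst case is
$$2^{\Theta\left(MN^2\,\min\{1,\ \log(2P/M)/\log N\}\right)}$$
leaves, which gives $2^{\Theta(n^3/\log n)}$ for knowledge bases of size $n$. Up to a constant factor in the exponent, this also answers Hellings's question about the length of shortest answers to context-free path queries. We then prove, without any complexity assumption, that every deterministic word RAM needs time $n^{3-o(1)}$ to decide subsumption. Both lower bounds use unrestricted, recursive role inclusions. These are allowed in $\mathcal{EL}{++}$ and VEL, but lie outside the regular role hierarchies of OWL 2.

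## 1 Introduction

Large Semantic Web ontologies are often written in the $\mathcal{EL}$ family of description logics because subsumption in $\mathcal{EL}{++}$ is decidable in polynomial time (Baader, Brandt, and Lutz 2005). Their users need answers that are correct, arrive quickly, and can be explained.

Ileri et al. (2024) addressed correctness with VEL, a reasoner verified in Coq. To mechanize its completeness proof, they introduced role trees and showed that every pair in the computed role relation has one. They also measured widely varying running times, and proposed better data structures and parallel rule application as future work.

We ask how small role trees can be made and how fast any reasoner meeting VEL's specification can be. The role relation has room for cubically many entries, but it is not clear that a knowledge base can make essential use of them all. Role inclusions have no conjunction. They can only join two pairs end to end, so they have no direct way to require two facts about the same pair. We overcome this with a midpoint argument, and show that for tree size the unavoidable loss is at most a logarithmic factor in the exponent.

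**Contributions.** For unrestricted role inclusions, we prove:

- Matching upper and lower bounds on the exponent of the smallest role tree, in terms of the numbers of concepts, roles and role inclusions (Theorem 2).
- An unconditional $n^3/2^{O(\sqrt{\log n})}$ lower bound on the time for subsumption on deterministic word RAMs (Theorem 5).
- A tight exponent for shortest context-free paths when the grammar is part of the input, and a lower bound of $\Omega(n^3/\log n)$ rounds for parallel application of VEL's rules (Corollary 8).

## 2 Related Work

#### Cost of OWL EL Reasoning

Without nominals and concrete domains, saturation decides subsumption in time $O(n^4)$ (Kazakov, Krötzsch, and Simančík 2014). Krötzsch (2011) showed that role chains and nominals raise the predicate arity that Datalog materialization calculi need for classification. That result concerns one class of procedures, whereas our time bound covers all deterministic algorithms.

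#### Shortest Context-Free Paths

A role tree is a parse tree of a path in a labeled graph. The closest result to Theorem 2 is due to Pierre (1992). For a fixed generator of the context-free languages, he showed that the shortest matching path in an $N$-vertex graph has worst-case length $2^{\Theta(N^2/\log N)}$. His constants depend on the language, and we claim nothing new for bounded $M$.

Hellings (2015) studied grammars with $M$ nonterminals as part of the input. His counting argument gives the upper bound $2^{MN^2-1}$, and he left tight bounds open. We show that this exponent has the right order when $M\ge N^{\Omega(1)}$, so Pierre's logarithm disappears there, and we determine the whole transition. Chistikov, Majumdar, and Schepper (2022) showed that long paths of this kind still have small compressed certificates.

#### Unconditional Time Bounds

Proving polynomial lower bounds by simulation and diagonalization goes back at least to Adachi, Iwata, and Kasai (1984). The closest result to Theorem 5 is the quadratic bound of Balasubramanian and Majumdar (2026) for pushdown reachability on multitape Turing machines. In our problem a grammar and a graph are separate parts of the input. Our bound is nearly cubic and allows random access.

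We use two known ideas. The first is the simulation of a RAM by a cyclic circuit, using single-use memory and a self-routing network (Heath, Kolesnikov, and Ostrovsky 2023; Heath 2023). We prove the version we need, in which the wiring follows a hypercube. The second is the sphere argument of Behrend (1946), which Ruzsa and Szemerédi (1978) used to isolate triangles in dense graphs.

## 3 Formalization of Role Chains

Logarithms are binary, and $[k]=\{0,\dots,k-1\}$. The size of a knowledge base, or *CBox*, is its number of symbols.

### Role Trees

Normalization increases size linearly and leaves role inclusions of the forms $r_1\sqsubseteq r$ and $r_1\circ r_2\sqsubseteq r$. Classification computes a set $S(C)$ for each basic concept $C$ and a relation $R(r)$ on basic concepts for each role $r$.

A *fact* is an expression $r(C,D)$ with $C,D$ basic. It is an *edge* if the CBox contains $C'\sqsubseteq\exists r.D$ for some $C'$ in the final set $S(C)$. A *role tree* is labeled with facts and has three kinds of nodes, one for each rule that extends $R$:

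- A leaf is an edge (**CR3**).
- A node $r(C,D)$ may have one child $r_1(C,D)$, if $r_1\sqsubseteq r$ is in the CBox (**CR10**).
- A node $r(C,D)$ may have two children $r_1(C,E)$ and $r_2(E,D)$, if $r_1\circ r_2\sqsubseteq r$ is in the CBox (**CR11**).

A fact $F$ *holds* if it is the root of a role tree. Its *weight* $\|F\|$ is the least number of leaves of such a tree.

### Graph CBoxes

A *graph CBox* is given by a vertex set $V$, some role-labeled edges on $V$, and some role inclusions. It has a concept name $A_u$ for each vertex $u$ and an axiom $A_u\sqsubseteq\exists r.A_v$ for each $r$-edge $(u,v)$. We write $r(u,v)$ for $r(A_u,A_v)$. Since $S(A_u)=\{A_u,\top\}$, the two meanings of "edge" agree.

**Lemma 1.** *Add $\exists r.A_v\sqsubseteq B$ to a graph CBox, where $B$ is fresh. The result entails $A_u\sqsubseteq B$ if and only if $r(u,v)$ holds.*

*Proof.* By induction on role trees, if $s(x,y)$ holds then $A_x\sqsubseteq\exists s.A_y$ is entailed. This gives one direction. For the other, take the domain $V$. Interpret $A_x$ as $\{x\}$, each role as the pairs on which it holds, and $B$ as $\{x: r(x,v)\text{ holds}\}$. This is a model. ∎

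For a partial map $f$ on $V$, the *helper roles* $f^{\rightarrow}$ and $f^{\leftarrow}$ have the edges $(y,f(y))$ and $(f(y),y)$, respectively. They never occur on the right of an inclusion. Thus $f^{\leftarrow}\circ s$ applies $f$ to the left end of an $s$-pair, and $s\circ f^{\rightarrow}$ applies it to the right end. An inclusion with three roles on the left abbreviates two binary inclusions with one fresh role.

### Machines

A word RAM has a finite program, finitely many registers, and a memory of $w$-bit words addressed by words. Memory outside the input is initially zero. Its operations come from a fixed finite set and have Boolean circuits constructible in time polynomial in $w$. This covers the usual arithmetic and bitwise operations. A reasoner receives its input with one symbol per word and $w=\Theta(\log n)$.

## 4 Proving the Size Bound

Let $L(N,M,P)$ be the largest weight of a fact that holds in a normalized $\mathcal{EL}{++}$ CBox with at most $N$ basic concepts, $M$ role names and $P$ role inclusions.

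**Theorem 2 (Size of role trees).** *There is a constant $c_0$ such that, for all $N,M\ge c_0$ and $M\le P\le M^3$,*
$$\log L(N,M,P)=\Theta\!\left(MN^2\min\left\{1,\frac{\log(2P/M)}{\log N}\right\}\right).$$
*The implied constants are absolute. Graph CBoxes attain the lower bound, with $O(N)$ edges when $P=M$.*

### Rewriting Pairs

We first make role inclusions do arithmetic on the two ends of a pair. Fix integers $1\le\ell\le q$ and $g\ge1$ such that $k=\lceil q/\ell\rceil\le g(g+1)$. Put
$$b=2^\ell,\qquad Q=2^q,\qquad V=[Q]\times[g+1].$$
A vertex consists of a $q$-bit number and a *clock*. We identify $u\in[Q]$ with $(u,0)$.

A *linear condition* $\varphi(u,v,u',v')$ is a fixed Boolean combination of inequalities
$$a_0+a_1u+a_2v+a_3u'+a_4v'\ge a_5Q$$
with integer coefficients. A deterministic automaton that does not depend on $q$ can check $\varphi$ by reading the four numbers in parallel, lowest bit first. For each inequality it keeps a carry $\gamma$, initially $a_0$, and at position $i$ sets
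$$\gamma:=\lfloor(\gamma+a_1u_i+a_2v_i+a_3u'_i+a_4v'_i)/2\rfloor .$$
Always $|\gamma|\le|a_0|+\dots+|a_4|$. The final carry is the left side divided by $Q$ and rounded down, so the inequality holds exactly when this carry is at least $a_5$.

To process $\ell$ bits at once, a role name must carry $\ell$ bits from one end of the pair to the other. This costs $b$ role names. The next lemma recovers that cost by letting $b$ different source roles share the same names.

**Lemma 3 (Shared rewriting).** *There are $O(b^2)$ helper roles, with $O(b|V|)$ edges in total, for which the following holds. Let $\varphi$ be a linear condition, and let $r_\zeta,r'_\zeta$ for $\zeta\in[b]$ be distinct roles. There is a gadget of $O(b^4)$ binary inclusions and $O(b)$ private roles, with constants depending only on $\varphi$, such that:*

1. *If $u,v,u',v'\in[Q]$ satisfy $\varphi$ and $r_\zeta(u,v)$ holds, then $r'_\zeta(u',v')$ holds.*
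2. *Suppose the root of a role tree has role $r'_\zeta$ and uses an inclusion of the gadget. Then the root is $r'_\zeta(u',v')$ and some proper subtree has root $r_\zeta(u,v)$, where $u,v,u',v'\in[Q]$ satisfy $\varphi$.*

*Proof.* Write $q=(k-1)\ell+\ell'$ with $1\le\ell'\le\ell$. For $\kappa\in\{g,g+1\}$, call a clock *$\kappa$-due* if it equals $(k-1)\bmod\kappa$. We use the following partial maps.

- $I$ is the identity on vertices with clock $0$.
- $W_{\alpha,\alpha'}$, for $\alpha,\alpha'\in[b]$, applies when the lowest $\ell$ bits are $\alpha$. It replaces them by $\alpha'$.
- $T_\kappa^1$ and $T_\kappa^0$ apply when the clock is, respectively is not, $\kappa$-due. They rotate the number right by $\ell$ bits and increment the clock modulo $\kappa$.
- $E_\kappa$ applies when the clock is $\kappa$-due. It rotates the number right by $\ell'$ bits and sets the clock to $0$.

Let $p,p'$ range over the states of the automaton for $\varphi$, whose initial state is $p_0$. Let $\zeta,\alpha,\beta,\alpha',\beta'$ range over $[b]$, and let $e\in\{\mathrm{mid},\mathrm{last}\}$. The gadget is
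$$
\begin{aligned}
I^{\leftarrow}\circ r_\zeta\circ I^{\rightarrow}&\sqsubseteq t^0_{p_0,\zeta} &&(1)\\
W_{\alpha,\zeta}^{\leftarrow}\circ t^0_{p,\zeta}&\sqsubseteq t^1_{p,\alpha} &&(2)\\
t^1_{p,\alpha}\circ W_{\beta,\beta'}^{\rightarrow}&\sqsubseteq t^2_{p',\alpha',e} &&(3)\\
W_{\zeta,\alpha'}^{\leftarrow}\circ t^2_{p,\alpha',e}&\sqsubseteq t^3_{p,\zeta,e} &&(4)\\
(T_g^{f})^{\leftarrow}\circ t^3_{p,\zeta,\mathrm{mid}}\circ (T_{g+1}^{f'})^{\rightarrow}&\sqsubseteq t^0_{p,\zeta}\quad\text{for }(f,f')\ne(1,1) &&(5)\\
E_g^{\leftarrow}\circ t^3_{p,\zeta,\mathrm{last}}\circ E_{g+1}^{\rightarrow}&\sqsubseteq r'_\zeta\quad\text{for accepting }p. &&(6)
\end{aligned}
$$
For $e=\mathrm{mid}$, inclusion (3) is present when reading $(\alpha,\beta,\alpha',\beta')$ takes the automaton from $p$ to $p'$. For $e=\mathrm{last}$, it is present when reading their lowest $\ell'$ bits does so, and $\alpha',\beta'$ agree with $\alpha,\beta$ on the other bits. There are only $O(b)$ inclusions with three roles on the left, so the stated counts hold.

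Every displayed inclusion has exactly one premise that is not a helper. A tree ending in (6) therefore has a unique branch through private roles down to an application of (1). Read upward, this branch consists of *passes*, each made of (2), (3), (4), and then (5) or (6).

In a pass, (2) stores $\zeta$ in the left vertex and moves that vertex's block $\alpha$ into the role name. Inclusion (3) leaves the left vertex alone, so (4) retrieves the same $\zeta$. Together they replace the blocks $\alpha,\beta$ by $\alpha',\beta'$ and advance the automaton.

After $j\le k-1$ passes ending in (5), the clocks are $j\bmod g$ and $j\bmod(g+1)$. Since $k\le g(g+1)$, both are due exactly when $j=k-1$. So there are exactly $k-1$ such passes, followed by one ending in (6). The total rotation is $q$, and each bit position is read and rewritten once, in increasing order. The possible branches thus correspond exactly to accepting runs of the automaton. This proves both claims. ∎

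### Lower Bound

Order the set
$$\Delta=\{(u,v):0\le u\le v<Q/2\}$$
by the difference $v-u$, breaking ties by $u$. It has at least $Q^2/8$ elements. We use four linear conditions:

- $\lambda$ maps $(u,v)$ to $(u,u+v)$.
- $\mu$ maps $(u,v)$ to $(u+v,v)$.
- $\mathit{next}$ maps $(u,v)$ to $(u+1,v+1)$ if $2v+2<Q$, and to $(0,v-u+1)$ if $2v+2=Q$ and $u\ge1$. On $\Delta$, this is the successor map.
- $\mathit{wrap}$ maps the last pair $(0,Q/2-1)$ to $(0,0)$, and is otherwise undefined.

Fix $J\ge1$. For every $z\in[Jb]$ we set up
$$
\begin{gathered}
D_z\xrightarrow{\ \lambda\ }D'_z,\qquad D_z\xrightarrow{\ \mu\ }D''_z,\qquad D'_z\circ D''_z\sqsubseteq C_z,\\
C_z\xrightarrow{\ \mathit{next}\ }D_z,\qquad C_z\xrightarrow{\ \mathit{wrap}\ }D_{z+1}.
\end{gathered}
$$
Here the capital letters are roles and the arrows are implemented by Lemma 3. Each block of $b$ consecutive values of $z$ shares four gadgets. The only edge outside the helper roles is $D_0(0,0)$.

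Let $\operatorname{rk}(z,u,v)$ be $z|\Delta|$ plus the number of pairs that precede $(u,v)$ in $\Delta$.

**Lemma 4 (Doubling).** *The fact $D_{Jb}(0,0)$ holds and has weight at least $2^{Jb|\Delta|}$.*

*Proof.* If $D_z(u,v)$ holds with $z<Jb$ and $(u,v)\in\Delta$, then $C_z(u,v)$ holds through the vertex $u+v$. Hence the $D$-fact of the next rank holds. By induction, $D_{Jb}(0,0)$ holds.

For the weight, we prove the following by induction on trees. If the root is $D_z(u,v)$ or $C_z(u,v)$, then $(u,v)\in\Delta$, and the tree has at least $2^{\operatorname{rk}(z,u,v)}$ or $2^{\operatorname{rk}(z,u,v)+1}$ leaves, respectively.

A tree for a $D$-fact is either the edge of rank $0$ or, by Lemma 3, contains a tree for the $C$-fact of the preceding rank. The claim follows in both cases.

A tree for $C_z(u,v)$ contains disjoint trees for some $D_z(u,v_1)$ and $D_z(u_2,v)$ with $u+v_1=u_2+v$. Therefore
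$$(v_1-u)+(v-u_2)=2(v-u).\tag{7}$$
Both pairs lie in $\Delta$, so $(u,v)$ does too. If one of the two differences on the left exceeds $v-u$, that pair has rank at least $\operatorname{rk}(z,u,v)+1$, and its tree alone has enough leaves. Otherwise (7) forces $v_1=v$ and $u_2=u$, and each of the two trees has at least $2^{\operatorname{rk}(z,u,v)}$ leaves. ∎

It remains to choose the parameters. For an absolute constant $c\ge1$, the construction has at most $c(Jb+b^2)$ roles and $cJb^4$ inclusions. Put
$$
\begin{gathered}
\ell=\max\left\{1,\left\lfloor\tfrac18\min\{\log(P/M),\log N\}\right\rfloor\right\},\qquad J=\left\lfloor \frac{M}{8cb}\right\rfloor,\\
g=\left\lceil\sqrt{\lceil(\log N)/\ell\rceil}\,\right\rceil,\qquad q=\left\lfloor\log\frac{N-1}{g+1}\right\rfloor .
\end{gathered}
$$
For large $N$ we have $\ell\le q$ and $k\le g^2$. There are at most $N$ basic concepts, including $\top$. Since $b^3\le8P/M$, there are at most $P$ inclusions. Since $b\le\max\{2,M^{1/4}\}$, for large $M$ there are at most $M$ roles and $Jb=\Omega(M)$.

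Finally, $Q^2=\Omega(N^2/g^2)=\Omega(N^2\ell/\log N)$. Lemma 4 gives
$$\log L(N,M,P)=\Omega(MN^2\ell/\log N),$$
which is the required bound. When $P=M$ we have $b=2$, so there are $O(N)$ edges.

### Upper Bound

Weights can grow quickly only if a fact is used twice within a small part of a tree. We show that too many such repetitions would let us shorten the tree.

Fix any normalized CBox within the given bounds and a fact $F$ that holds. Choose a tree for $F$ with the fewest leaves and, subject to that, the fewest nodes. Each node $y$ then has exactly $\|y\|$ leaves below it, where $\|y\|$ is the weight of its label. No label repeats along a branch.

Descending to a heaviest child at most halves the weight. So for each *scale* $s\in\{0,\dots,\lfloor\log\|F\|\rfloor\}$ we can choose a node $x_s$ with
$$2^s\le\|x_s\|<2^{s+1}.$$
It suffices to count the scales. The nodes $x_s$ have distinct labels, so there are at most $MN^2$ scales. This is one half of the minimum in the theorem.

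**Costs.** Let $d(r)$ be the number of inclusions with right side $r$, and put $c(r)=1+\lceil\log(d(r)+1)\rceil$. A node or fact has the cost of its role. By concavity,
$$\Gamma:=\sum_r c(r)\le M\bigl(2+\log(1+P/M)\bigr)\le3M\log(2P/M).$$
A step from a node with role $r$ to a child can be encoded in exactly $c(r)$ bits, which name the inclusion and the child. Given the role of $x_s$, the concatenated code of a downward path determines every inclusion and direction on it.

Put $h=\lfloor(\log N)/5\rfloor$ and consider a scale $s\ge h+1$. Call a node $y$ in the subtree of $x_s$ *near* if the code of the path from $x_s$ to $y$ has fewer than $h$ bits. Call it *heavy* if $\|y\|>2^{-h-1}\|x_s\|$. No leaf is heavy.

There are fewer than $2^h$ near nodes. Hence at most half the leaves of $x_s$ lie at or below a near node that is not heavy. On the path to any other leaf, the near nodes are all heavy. Their costs add up to at least $h$, because the leaf itself is not near. Summing over these leaves gives
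$$\sum_{y\text{ near and heavy}}c(y)\,\|y\|\ \ge\ h\,2^{s-1}.\tag{8}$$

**Scales without repetition.** Suppose the near heavy nodes have distinct labels. Then (8) implies
$$\frac h2\le\sum_{G:\ \|G\|<2^{s+1}}c(G)\,\|G\|\,2^{-s},$$
where $G$ ranges over facts that hold. For fixed $G$, the sum of $\|G\|2^{-s}$ over all $s$ with $\|G\|<2^{s+1}$ is less than $4$. All facts together cost at most $\Gamma N^2$. So at most $8\Gamma N^2/h$ scales are of this kind.

**Scales with repetition.** For each remaining scale $s\ge h+1$, choose two near heavy nodes $y,y'$ with the same label $r(u,v)$. Neither is above the other, so assume that $y$ is on the left. The roots of the maximal subtrees between them form a possibly empty path from $v$ back to $u$. Call these subtrees the *return path* of $s$, and call $(u,v)$ the *pair* of $s$.

The *type* of $s$ consists of the role of $x_s$, the codes of the paths to $y$ and $y'$, and $s\bmod(h+3)$. There are at most $M4^h(h+3)$ types. The type determines $r$ and the sequence of roles on the return path.

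Fix a type. If $s'<s$ both have this type, then
$$\|x_{s'}\|<2^{s-h-2},\qquad\text{while}\qquad\|r(u,v)\|>2^{s-h-1}\ \text{ for the pair $(u,v)$ of $s$.}\tag{9}$$
In particular, different scales have different pairs. View these pairs as the edges of a bipartite graph with $N$ vertices on each side.

This graph has no four-cycle. Suppose it had one. Let $(u,v)$ be its pair of largest scale $s$, and let the other pairs be $(u,v')$, $(u',v')$ and $(u',v)$. Below $x_s$, make three replacements:

- Replace $y$ by a smallest tree for $r(u,v')$.
- Replace the return path by that of $(u',v')$, which leads from $v'$ to $u'$.
- Replace $y'$ by a smallest tree for $r(u',v)$.

The new subtrees still form a path from $u$ to $v$, with the same sequence of roles. After updating the endpoints in the ancestors, we have a role tree for $F$. By (9), we removed more than $4\cdot2^{s-h-2}$ leaves and inserted fewer than $3\cdot2^{s-h-2}$. This contradicts minimality.

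A bipartite graph with $N$ vertices on each side and no four-cycle has at most $2N^{3/2}$ edges (Kővári, Sós, and Turán 1954). The total number of scales is therefore at most
$$(h+1)+\frac{8\Gamma N^2}{h}+2M4^h(h+3)N^{3/2}.$$
Since $4^h\le N^{2/5}$, this is $O(MN^2\log(2P/M)/\log N)$. This completes the proof of Theorem 2. ∎

## 5 Proving the Time Bound

Large trees do not by themselves make reasoning slow, since a reasoner need not build them. For a time bound, we strengthen the use of (7) so that it implements an exact conjunction.

**Theorem 5 (Time for subsumption).** *There is an absolute constant $c$ with the following property. Let a deterministic word RAM decide subsumption between concept names for $\mathcal{EL}{++}$ with unrestricted role inclusions. For all sufficiently large $n$, its worst-case time on inputs of size at most $n$ is at least*
$$n^3\,2^{-c\sqrt{\log n}}.$$
*This holds already for graph CBoxes with one additional axiom $\exists r.A\sqsubseteq B$.*

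### Cube Programs

Identify $[2^m]$ with $m$-bit strings, where bit $0$ is the lowest. A *cube program* of dimension $m$ is a finite set of rules of the forms
$$X(x)\leftarrow(x_i=\beta),\qquad X(x)\leftarrow Y(x\oplus2^i),\qquad X(x)\leftarrow Y(x)\wedge Z(x).$$
Each rule applies to all $x\in[2^m]$, and the program denotes its least model.

**Lemma 6.** *Suppose we are given a RAM program $\pi$, a word length $w$, initial register contents, and numbers $\tau\ge1$ and $m$ with $2^m\ge16w\tau$. In time polynomial in $m$, $w$ and $|\pi|$, we can construct a cube program of dimension $m$ that derives $\mathit{Acc}(0)$ if and only if the machine, started with zero memory, accepts within $\tau$ steps.*

*Proof.* The first two steps follow the approach of Heath (2023).

**Single-use memory.** Let $H=2^{m-1}$. We describe the run by records $\sigma_0,\dots,\sigma_{H-1}$ of polynomial length, and put $\sigma_x=0$ for $x\ge H$. There will be polynomial-size circuits $\mathrm{addr}$ and $\mathrm{step}$ with
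$$a_t=\mathrm{addr}(\sigma_t),\qquad\sigma_{t+1}=\mathrm{step}(\sigma_t,\sigma_{a_t}).$$
The requested addresses $a_t$, for $t\in[H]$, will be pairwise distinct, with $a_t\le t$ or $a_t=H+t$.

A record contains its index, the machine's registers and control state, a step counter, scratch space, and at most one tree node. Memory is a binary tree of depth $w$ with the words at its leaves. A pointer is either the index of the record holding a node, or nil for a subtree of zeros.

To access a word, request the non-nil nodes on its path and copy them to scratch space. Perform the load or store. Then write fresh copies of all $w+1$ path nodes, bottom up and one per record. Each inner copy points to the fresh child and to the unchanged other child, and the root pointer is updated.

A requested node is now unreachable, so it is never requested again. A step that needs no node requests $H+t$. One machine step takes at most $6w$ records. After the machine halts or has made $\tau$ steps, the simulation idles.

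**Routing.** For $0\le i\le m$, let $p_i(t)$ be the $m$-bit number consisting of the $i$ leading bits of $a_t$, followed by the number of earlier requests with those leading bits. That number fits in $m-i$ bits because the addresses are distinct. Each $p_i$ is injective, $p_0(t)=t$, and $p_m(t)=a_t$.

For $i<m$ and $0\le j\le m$, let $p_{i,j}(t)$ take its lowest $j$ bits from $p_{i+1}(t)$ and its other bits from $p_i(t)$. Let $\beta_i(t)$ be the $(i+1)$-st leading bit of $a_t$.

We claim that $p_{i,j}$ is injective on requests with a given value of $\beta_i$. If two such requests $t<t'$ collide, their addresses share $i+1$ leading bits. Counting the requests between them gives
$$0<p_{i+1}(t')-p_{i+1}(t)\le p_i(t')-p_i(t).$$
The collision makes the first difference divisible by $2^j$ and the second smaller than $2^j$, which is impossible.

**Cells.** We use arrays of initially empty cells. Their intended contents are as follows, where $\beta=\beta_i(t)$. All other cells are intended to stay empty.

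| Cell | Intended content |
|---|---|
| $\mathrm{Rec}[x]$ | $\sigma_x$ |
| $\mathrm{Req}_i[p_i(t)]$ | $a_t$ |
| $\mathrm{Cnt}_i[p_i(t)]$ | $(n_0,n_1)$, where $n_e$ counts the requests $t'\le t$ with the same $i$ leading address bits as $t$ and with $\beta_i(t')=e$ |
| $\mathrm{Fwd}_{i,j,\beta}[p_{i,j}(t)]$ | $(a_t,p_{i+1}(t))$ |
| $\mathrm{Bwd}_{i,j,\beta}[p_{i,j}(t)]$ and $\mathrm{Ans}_i[p_i(t)]$ | $\sigma_{a_t}$ |

The following statements are present for all $i,j<m$ and $\beta\in\{0,1\}$. A statement fires at $x$ when all the cells it reads are filled and its guard is true.

1. $\mathrm{Rec}[0]:=\sigma_0$, and $\mathrm{Rec}[x]:=0$ for $x\ge H$.
2. $\mathrm{Req}_0[x]:=\mathrm{addr}(\mathrm{Rec}[x])$ for $x<H$.
3. If the $(i+1)$-st leading bit of $\mathrm{Req}_i[x]$ is $\beta$, obtain $\mathrm{Cnt}_i[x]$ by incrementing component $\beta$ of a pair. One statement uses the pair $(0,0)$ when $2^{m-i}$ divides $x$. Another uses $\mathrm{Cnt}_i[x-1]$ otherwise.
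4. If $\mathrm{Req}_i[x]=a$ has $(i+1)$-st leading bit $\beta$ and $\mathrm{Cnt}_i[x]=(n_0,n_1)$, then $\mathrm{Fwd}_{i,0,\beta}[x]:=(a,y)$. Here $y$ consists of the $i+1$ leading bits of $a$ followed by $n_\beta-1$.
5. For $x'\in\{x,x\oplus2^j\}$: if $\mathrm{Fwd}_{i,j,\beta}[x']=(a,y)$ and $y_j=x_j$, then $\mathrm{Fwd}_{i,j+1,\beta}[x]:=(a,y)$.
6. If $\mathrm{Fwd}_{i,m,\beta}[x]=(a,y)$, then $\mathrm{Req}_{i+1}[x]:=a$.
7. If $\mathrm{Req}_m[x]$ is filled, then $\mathrm{Ans}_m[x]:=\mathrm{Rec}[x]$.
8. If $\mathrm{Fwd}_{i,m,\beta}[x]$ is filled, then $\mathrm{Bwd}_{i,m,\beta}[x]:=\mathrm{Ans}_{i+1}[x]$.
9. For $x'\in\{x,x\oplus2^j\}$: if $\mathrm{Fwd}_{i,j,\beta}[x]=(a,y)$ and $y_j=x'_j$, then $\mathrm{Bwd}_{i,j,\beta}[x]:=\mathrm{Bwd}_{i,j+1,\beta}[x']$.
10. $\mathrm{Ans}_i[x]:=\mathrm{Bwd}_{i,0,\beta}[x]$.
11. $\mathrm{Rec}[x]:=\mathrm{step}(\mathrm{Rec}[x-1],\mathrm{Ans}_0[x-1])$ for $0<x<H$.

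By injectivity, each cell has at most one intended content. A statement that reads intended contents writes the intended content. In statement 3, position $x-1$ belongs to the previous request with the same prefix. Statements 5 and 9 move between $p_{i,j}(t)$ and $p_{i,j+1}(t)$ for a single request $t$. The remaining cases restate the definitions.

Every intended cell also gets filled, by induction on $t$. Once $\mathrm{Rec}[t]$ is filled, request $t$ advances through statements 2–6, using only its own cells and the counters of earlier requests. The cell $\mathrm{Rec}[a_t]$ is already filled, since $a_t\le t$ or $a_t\ge H$. Statements 7–10 return its content, and statement 11 produces the next record.

**Rules.** Write the value and guard of each statement as circuits of binary gates, whose inputs are the bits of $x$ and of the cells read. Conjoin the guard with $e\vee\neg e$ for every input wire $e$.

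For each wire and each bit position of each array, introduce predicates $e^0,e^1$, where $e^\beta(x)$ says that its value at $x$ is known to be $\beta$. A gate $e=e_1*e_2$ gives the four rules
$$e^{\beta*\beta'}(x)\leftarrow e_1^\beta(x)\wedge e_2^{\beta'}(x).$$
The bits of $x$ are supplied by test rules. Cell bits at $x$ and $x\oplus2^j$ are copied by one rule. If $j$ is the lowest set bit of $x$, then $x-1$ is obtained by flipping bits $0,\dots,j$, so $O(m^2)$ rules copy a bit from $x-1$. A target bit receives value $\beta$ when the guard has value $1$ and the corresponding output wire has value $\beta$.

A guard obtains a value only after all its inputs have values. By induction on derivations, every derived cell bit therefore belongs to an intended content. Conversely, the rules reproduce each firing.

Finally, derive $\mathit{Acc}(x)$ when the acceptance bit of $\mathrm{Rec}[x]$ is $1$, and add $\mathit{Acc}(x)\leftarrow\mathit{Acc}(x\oplus2^i)$ for every $i$. ∎

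### Conjunction

We store one third of a cube address in a role name and one third at each end of a pair.

**Lemma 7.** *A cube program $\Pi$ of dimension $3d^2$ can be translated into a graph CBox with a designated fact that holds if and only if $\Pi$ derives $\mathit{Acc}(0)$. The size of the CBox and the time to construct it are at most $2^{d^2+O(d)}|\Pi|^{O(1)}$.*

*Proof.* Now let $b=2^d$, $U=[b]^d$ and $V=[2b]^d$. Split an address as $(z,u,v)$ with $z\in[2^{d^2}]$ and $u,v\in U$. For each predicate $X$ and each $z$, we introduce a role $r_{X,z}$. It will hold on $(u,v)$ exactly when $X(z,u,v)$ is derivable.

Let $W_{j,\alpha,\alpha'}$ be the partial map on $V$ that changes coordinate $j$ from $\alpha$ to $\alpha'$. Its helper roles have $O(db|V|)$ edges in total. The inclusions $W^{\rightarrow}_{j,\alpha,\alpha'}\sqsubseteq\mathit{all}$ and $\mathit{all}\circ\mathit{all}\sqsubseteq\mathit{all}$ make the role $\mathit{all}$ hold on $V^2$.

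Let $\varphi=(\varphi_1,\dots,\varphi_d)$ be partial maps from $[b]^2$ to $[2b]^2$, acting on pairs of vectors coordinatewise. A *sweep* of a role $r$ uses fresh roles $t_{j,\rho}$ for $0\le j\le d$ and $0\le\rho\le jb^2$. Its inclusions are $r\sqsubseteq t_{0,0}$ and
$$W^{\leftarrow}_{j,\alpha,\alpha'}\circ t_{j-1,\rho}\circ W^{\rightarrow}_{j,\beta,\beta'}\sqsubseteq t_{j,\rho+(\alpha-\beta)^2}\qquad\text{whenever }\varphi_j(\alpha,\beta)=(\alpha',\beta').$$
Write $r^{\varphi,\rho}$ for $t_{d,\rho}$. By induction over the coordinates, this role holds exactly on the pairs $\varphi(u,v)$ such that $u,v\in U$, the fact $r(u,v)$ holds, and $|v-u|^2=\rho$ in the Euclidean norm. A sweep has $O(d^2b^4)$ inclusions.

We translate each rule separately for every $z$.

- **Tests.** For a test on $u$ or $v$, let $\varphi$ be the identity restricted by the test. Add $\mathit{all}^{\varphi,\rho}\sqsubseteq r_{X,z}$ for all $\rho$. For a test on $z$, do the same with the full identity, provided $z$ passes the test.
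- **Flips.** For a flip in $z$, add $r_{Y,z'}\sqsubseteq r_{X,z}$, where $z'$ is the flipped value. Otherwise let $\varphi$ flip the bit, and add $r_{Y,z}^{\varphi,\rho}\sqsubseteq r_{X,z}$ for all $\rho$.
- **Conjunctions.** Use $\lambda(\alpha,\beta)=(\alpha,\alpha+\beta)$ and $\mu(\alpha,\beta)=(\alpha+\beta,\beta)$ in every coordinate. For each $\rho$, take a fresh role $s$ and add
$$r_{Y,z}^{\lambda,\rho}\circ r_{Z,z}^{\mu,\rho}\sqsubseteq s,\qquad s^{\mathrm{id},\rho}\sqsubseteq r_{X,z}.$$

The first two translations are exact by the description of sweeps. For the third, suppose $r_{Y,z}(u,v)$ and $r_{Z,z}(u,v)$ hold. Taking $\rho=|v-u|^2$ and the intermediate vertex $u+v$ gives $r_{X,z}(u,v)$.

Conversely, suppose these inclusions produce $r_{X,z}(u,v)$. They do so from facts $r_{Y,z}(u,v_1)$ and $r_{Z,z}(u_2,v)$ with $u+v_1=u_2+v$. Then (7) holds for vectors, and $v_1-u$, $v-u_2$ and $v-u$ all have squared length $\rho$. The midpoint of two distinct points on a sphere is not on that sphere. Hence $v_1=v$ and $u_2=u$.

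Induction on derivations in each direction gives the intended meaning of all roles $r_{X,z}$. Each rule and each $z$ use $O(db^2)$ sweeps, which gives the size and time bounds. The designated fact is $r_{\mathit{Acc},0}(0,0)$. ∎

### Diagonalization

*Proof of Theorem 5.* Let $T(n)$ be the reasoner's worst-case time on the stated inputs of size at most $n$. Define a machine $\mathcal D$ that starts with a program text $\pi$ and a number $d$ in its registers. It does the following.

1. It sets $m=3d^2$, $w=d^3$ and $\tau=2^{3d^2-d}$.
2. It applies Lemma 6 to the program $\pi$ started on $(\pi,d)$.
3. It applies Lemmas 7 and 1 to obtain a subsumption query.
4. It runs the reasoner on that query, and accepts exactly when the answer is negative.

Run $\mathcal D$ with word length $d^3$ on its own text and a large $d$. The text fits in a word, and $2^m\ge16w\tau$. For an absolute constant $c_1$, both the size of the query and the time to build it are at most $n_d=2^{d^2+c_1d}$. Emulating the reasoner's shorter words costs at most a factor $d^{O(1)}$. So $\mathcal D$ halts within $d^{O(1)}(n_d+T(n_d))$ steps.

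By construction, $\mathcal D$ accepts exactly when it does not accept within $\tau$ steps. It must therefore run for more than $\tau$ steps. For all large $d$, this gives
$$T(n_d)\ge2^{3d^2-2d}.$$
Given a large $n$, take the largest $d$ with $n_d\le n$. Then $d^2=\log n-O(\sqrt{\log n})$, and $T(n)\ge T(n_d)\ge n^32^{-O(\sqrt{\log n})}$. ∎

## 6 Evaluation

We evaluate Theorem 2 under the usual measures of input size.

**Corollary 8.** *With unrestricted role inclusions and sufficiently large parameters, the following worst-case bounds hold.*

| Setting | Quantity | Worst case |
|---|---|---|
| CBox of size $n$ | leaves of a smallest role tree | $2^{\Theta(n^3/\log n)}$ |
| Normalized CBox with $n$ basic concepts and $n$ role names | leaves of a smallest role tree | $2^{\Theta(n^3)}$ |
| Graph with $N$ vertices, Chomsky normal form grammar with $M$ nonterminals, arbitrary alphabet | length of a shortest matching path between two given vertices | $2^{\Theta(MN^2\min\{1,\log M/\log N\})}$ |
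| CBox of size $n$ | rounds, when all applicable classification rules fire simultaneously | $\Omega(n^3/\log n)$ and $O(n^3)$ |

*Proof.* For the first row, apply Theorem 2 with $N=M=P=\Theta(n)$. The lower-bound CBox then has $O(n)$ edges. For the second, take $P=n^2$ in the lower bound, and use the bound of $MN^2$ scales for the upper bound.

For the third row, regard nonterminals as roles and binary productions as inclusions. Terminal productions turn labeled edges into role edges, and path length becomes the number of leaves. There are at most $M^3$ binary productions, which gives the upper bound. Conversely, the construction of Section 4 uses only binary inclusions. Taking $P=M^2$ and one terminal for each role that has edges gives the lower bound.

For the last row, a fact added in round $t$ has a role tree with at most $2^t$ leaves, by induction on $t$. The first row then gives the lower bound. Every productive round adds one of the $O(n^3)$ possible entries of $S$ and $R$. ∎

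VEL uses role trees only in its proof and does not build them at run time. The size bounds apply when a role tree, or the chain of existential restrictions along its leaves, is written out as an explanation. If equal subtrees are shared, $MN^2$ nodes always suffice. The bounds on rounds and time are unaffected by such sharing.

## 7 Conclusion and Future Directions

With unrestricted role inclusions, the worst-case size of a smallest role tree is now known up to a constant factor in the exponent. The performance improvements proposed for VEL also have definite worst-case limits. Parallel application of its rules can take nearly cubically many rounds, and no deterministic word-RAM algorithm meets its correctness specification in time $O(n^{3-\varepsilon})$ for any $\varepsilon>0$.

Three questions remain. Without nominals and concrete domains, the deterministic time exponent lies between $3$ and $4$, and we do not determine it. Our diagonal argument does not cover randomized algorithms. Finally, both constructions rely on mutually recursive role inclusions, so they leave open whether a near-cubic time bound holds for the regular role hierarchies of OWL 2 EL.
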